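# Limits of variance reduction via martingale representations for Metropolis chains in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny, Moulines and Samsonov reduce the variance of Markov chain averages with martingales built from finitely many functions of the driving noise. We determine how much this construction can gain for the stationary Random Walk Metropolis chain in large dimension $d$, with step size of order $1/d$. For smooth, strongly log-concave targets and integrands satisfying a mild fourth moment condition, $d^k$ noise functions reduce the variance by a factor of at most $C\sqrt k$, for $1\le k\le d^{1/3}$. This holds for every choice of these functions, all predictable coefficients and every sample size. A related bound holds for the Metropolis-adjusted Langevin algorithm on Gaussian targets. For product targets in the same class and functions of one coordinate, we compute the limiting optimal gain exactly. It is an explicit staircase in $k$ which depends only on the acceptance rate, and it shows that the order $\sqrt k$ is sharp.

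## 1 Introduction

Expectations $\pi(f)=\int f\,\mathrm d\pi$ under a density $\pi$ on $\mathbb R^d$ are commonly estimated by averages $\pi_n(f)=n^{-1}\sum_{l=1}^nf(X_l)$ along a Markov chain. In high dimension the chain is strongly correlated and these averages have a large variance. One remedy is to subtract a control variate, that is, a computable random variable with mean zero.

The ideal control variate comes from the Poisson equation of the chain (Henderson, 1997; Dellaportas and Kontoyiannis, 2012). Approximate solutions for Metropolis chains are constructed by Alexopoulos et al. (2023) and Liu et al. (2026). Mijatović and Vogrinc (2019) study the dependence on $d$ for Random Walk Metropolis (RWM) on product targets. Their variance bound is $\log d/d$ divided by the spectral gap, but their estimator requires an integral against the transition kernel at every step.

Belomestny, Moulines and Samsonov (2022), referred to below as BMS, take another route. They write the chain as $X_l=\Phi(X_{l-1},\xi_l)$ and expand $\pi_n(f)$ along an orthonormal system of functions of the noise $\xi_l$. Truncating the expansion gives a control variate, called MAD-CV, which is centered whatever its coefficients are. For Euler schemes with a smooth, strongly monotone drift and step size $\gamma$, they show that Hermite polynomials of degree at most $K$ in each coordinate give a variance $O(\gamma^{K-2}/n)$, in place of $O(1/(n\gamma))$. Their framework includes the Metropolis-adjusted Langevin algorithm (MALA), and they test it on RWM in dimension two. Their variance bound does not cover an accept/reject step.

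We show that this step limits the method in high dimension, whatever system is used and however the coefficients are estimated.

* For RWM on smooth, strongly log-concave targets, with $\gamma$ of order $1/d$, a reduction by a factor $R$ requires $d^{cR^2}$ noise functions, for $C\le R\le d^{1/6}$ (Theorem 4 and Corollary 5). The integrand may depend on all coordinates, subject to a fourth moment condition. For runs of length at most $d^k$, the underlying bound needs neither convexity nor ergodicity, and it also applies to MALA on Gaussian targets.
* For RWM on smooth, strongly log-concave product targets and functions of one coordinate, we find the exact limit of the optimal reduction factor (Theorem 6). At acceptance rate $0.234$, the best factors with $o(d)$, $o(d^2)$ and $o(d^3)$ noise functions are approximately $1.46$, $2.96$ and $4.2$.

We know of no earlier lower bound over this class of control variates. The closest results come from approximation and learning theory. Barron (1993) showed that fixed linear spaces approximate ridge functions poorly in high dimension, and Ghorbani et al. (2021) found a staircase for kernel and random feature methods. We borrow the combination of moment matching and nearly orthogonal directions from Diakonikolas et al. (2017). The exponent $R^2$ is analogous to that in the statistical query bound for halfspaces of Diakonikolas et al. (2021).

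The additional difficulty here is that the acceptance indicator is multiplied by an increment of an unknown Poisson solution, and the product could be easier to approximate than the indicator. We exclude this by an uncertainty principle for thin slabs (Lemma 2), which holds for an arbitrary multiplier.

Section 2 describes the chains and the control variates. Section 3 expresses the optimal variance as an error of low rank approximation. Section 4 gives the lower bound and Section 5 the exact limit. All proofs are in Section 6.

## 2 Setup

Let $\pi\propto \mathrm e^{-U}$ with $U\in C^1(\mathbb R^d)$. Let $\xi_l=(Z_l,T_l)$, $l\ge1$, be i.i.d., where $Z_l\sim\mathcal N(0,\mathrm I_d)$ and $T_l\sim\mathrm{Exp}(1)$ are independent. Thus $\mathrm e^{-T_l}$ is the usual uniform variable of the acceptance test. For a proposal map $y=Y(x,z)$ with transition density $q$, set
$$
\Delta(x,z)=\log\frac{\pi(x)q(x,y)}{\pi(y)q(y,x)},\qquad
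\Phi(x,(z,t))=\begin{cases}Y(x,z),&\Delta(x,z)\le t,\\ x,&\text{otherwise.}\end{cases}
$$
The chain $X_l=\Phi(X_{l-1},\xi_l)$ has a $\pi$-reversible kernel $P$. Throughout, $X_0\sim\pi$ is independent of the noise, and $\mathcal G_l=\sigma(X_0,\xi_1,\dots,\xi_l)$. We consider two proposals.

**Example 2.1 (RWM).** Here $Y(x,z)=x+\sqrt\gamma z$ and $\Delta(x,z)=U(x+\sqrt\gamma z)-U(x)$.

**Example 2.2 (MALA).** Here $Y(x,z)=x-\gamma\nabla U(x)/2+\sqrt\gamma z$. If $U(x)=x^\top\Lambda x/2$, expanding the squares in $q$ gives
$$
\Delta(x,z)=\frac\gamma8\left(|\Lambda Y(x,z)|^2-|\Lambda x|^2\right).\tag{1}
$$

A *martingale control variate of rank $N$* is a sum
$$
M_n=\sum_{l=1}^n\sum_{j=1}^N\beta_{l,j}\,\phi_{l,j}(\xi_l).
$$
The $\phi_{l,j}$ are deterministic functions, centered and square integrable under the law of the noise. The $\beta_{l,j}$ are square integrable and $\mathcal G_{l-1}$-measurable. Our object of study is
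$$
\mathsf V_n(f,N)=\inf_{M_n\text{ of rank }N}\ n\,\mathsf{Var}\left[\pi_n(f)-n^{-1}M_n\right].
$$
In particular, $\mathsf V_n(f,0)=n\mathsf{Var}[\pi_n(f)]$.

MAD-CV with $N$ basis functions has rank $N$, for any truncation point and any regression method. The functions $\phi_{l,j}$ and the coefficients may also be learned from an independent sample. By conditioning on that sample, the variance is still at least $\mathsf V_n(f,N)/n$.

We write $\bar f=f-\pi(f)$ and $\|\cdot\|_p$ for $\mathrm L^p$ norms. The pair $(X,\xi)$, with $\xi=(Z,T)$, is a copy of $(X_0,\xi_1)$.

## 3 Martingale representation of finite rank

For $g\in\mathrm L^2(\pi)$ define
$$
\mathsf R_N(g)=\inf\ \mathsf E\Big[\Big(g(\Phi(X,\xi))-Pg(X)-\sum_{j=1}^Na_j(X)\phi_j(\xi)\Big)^2\Big],\tag{2}
$$
where the infimum is over square integrable $a_j$ and $\phi_j$. Centering the $\phi_j$ can only decrease the expectation. The triangle inequality gives
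$$
\big|\mathsf R_N(g)^{1/2}-\mathsf R_N(\tilde g)^{1/2}\big|\le \mathsf R_0(g-\tilde g)^{1/2}\le\|g-\tilde g\|_2.\tag{3}
$$

**Proposition 1.** *Let $f\in\mathrm L^2(\pi)$ and $u_q=\sum_{r=0}^{q-1}P^r\bar f$. Then*
$$
\mathsf V_n(f,N)=\frac1n\|Pu_n\|_2^2+\frac1n\sum_{q=1}^n\mathsf R_N(u_q).
$$

*Proof.* See Section 6.2.

## 4 Gaussian noise model with an accept/reject step

The lower bound rests on one property of $\Delta$: it is nearly affine in $z$, with a direction that varies widely with $x$. Let $h\in(0,1/2]$, let $p\ge2$ be an even integer, and let $\delta\in(0,1)$.

**A$(h,p,\delta)$.** There are a Borel set $G\subset\mathbb R^d$ and Borel maps $\mu:G\to\mathbb R$ and $v:G\to\mathbb R^d$ with the following properties.

* (a) The set $\Omega=\{(x,z):x\in G,\ |\Delta(x,z)-\mu(x)-v(x)\cdot z|\le h\}$ satisfies $\mathsf P((X,Z)\notin\Omega)\le\delta$.
* (b) $|v(x)|\ge300h\sqrt p$ on $G$.
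* (c) With $\theta=v/|v|$, we have $\iint_{G\times G}(\theta(x)\cdot\theta(x'))^p\,\pi(\mathrm dx)\pi(\mathrm dx')\le\delta$.

The next lemma says that a function concentrated on a thin slab $\{\Delta\in I\}$ is far from every subspace of moderate dimension.

**Lemma 2.** *Assume **A**$(h,p,\delta)$. Let $\Pi$ be the orthogonal projection onto a subspace of $\mathrm L^2(\pi)$ of dimension at most $N+1$, acting on the variable $x$. Set $\eta=(N+10^5)\delta^{1/3}$. Then, for every interval $I$ of length $h$ and every $F=F(X,Z)\in\mathrm L^4$,*
$$
\mathsf E\big[F^2\mathbf 1\{\Delta\in I\}\big]\le\frac18\,\mathsf E[F^2]+2\,\mathsf E\big[(F-\Pi F)^2\big]+\sqrt\eta\,\|F\|_4^2 .
$$

*Proof.* See Section 6.3.

**Proposition 3.** *Assume **A**$(h,p,\delta)$. For all $N\ge0$ and $g\in\mathrm L^4(\pi)$,*
$$
\mathsf R_N(g)\ge\frac h{40}\,\mathsf R_0(g)-(N+10^5)^{1/2}\delta^{1/6}\|g\|_4^2 .
$$

*Proof.* See Section 6.4.

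We verify **A** under the following assumptions, where $L,s,m$ are positive constants.

**H1.** $\nabla U$ is $L$-Lipschitz.

**H2.** $\pi\big(|\nabla U|<s\sqrt d\big)\le \mathrm e^{-\sqrt d}$.

**H3.** $U$ is $m$-strongly convex.

For $d\ge4$, **H1** and **H3** imply **H2** with $s=m/(\mathrm e\sqrt L)$; see Lemma 9.

**Theorem 4.** *Fix $\ell>0$. Let $k\ge1$ be an integer and consider one of the following cases.*

1. *RWM under **H1** and **H2**, with $\tau=(\gamma d)^{1/2}$, $k\le d^{1/3}$ and $n\le d^k$.*
2. *RWM under **H1** and **H3**, with $\tau=(\gamma d)^{1/2}$, $k\le d^{1/3}$, $\gamma\ge d^{-2k}$ and any $n\ge1$.*
3. *MALA with $U(x)=x^\top\Lambda x/2$, $m\mathrm I\preceq\Lambda\preceq L\mathrm I$, with $\tau=(\gamma^3d)^{1/2}$, $k\le d^{1/7}$ and $n\le d^k$.*

*There are $c>0$ and $d_0$, depending only on $\ell$ and the constants $L,s,m$, with the following property. If $d\ge d_0$, $\tau\le\ell$ and $N\le d^k$, then every $f\in\mathrm L^4(\pi)$ satisfies*
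$$
\mathsf V_n(f,N)\ \ge\ \frac{c\,\tau}{\sqrt k}\,\mathsf V_n(f,0)-d^{-k}\|\bar f\|_4^2 .\tag{4}
$$

*Proof.* See Section 6.5.

A constant $\tau$ corresponds to the usual scalings, $\gamma\asymp d^{-1}$ for RWM and $\gamma\asymp d^{-1/3}$ for MALA.

**Corollary 5.** *Consider RWM under **H1** and **H3** with $\gamma=\ell^2/d$. There are $C\ge1$ and $d_0$, depending only on $\ell,L,m$, such that the following holds for $d\ge d_0$, all $n\ge1$ and all integers $1\le k\le d^{1/3}$. If $f\in\mathrm L^4(\pi)$ and $0<\|\bar f\|_4^2\le d^{k/2}\|\bar f\|_2^2$, then*
$$
\frac{\mathsf V_n(f,0)}{\mathsf V_n(f,N)}\le C\sqrt k\qquad\text{for all }N\le d^k .
$$
*In particular, if $0<\|\bar f\|_4^2\le\sqrt d\,\|\bar f\|_2^2$, a variance reduction by a factor $R\in[2C,d^{1/6}]$ requires $N\ge d^{R^2/(8C^2)}$.*

*Proof.* See Section 6.5.

**Discussion.** BMS measure efficiency by the product of cost and variance. Suppose that a step of the chain costs $d^b$ operations, for a fixed integer $b\ge1$, and that each of the $N$ terms costs at least one more. In the setting of the last sentence of Corollary 5, this product improves by a factor of at most
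$$
\max_k\ C\sqrt k\,\min(1,d^{\,b+1-k})\le C\sqrt{b+1},
$$
uniformly over $N\le d^{\lfloor d^{1/3}\rfloor}$.

Case 3 isolates the effect of the accept/reject step. For the unadjusted chain on the same target and a linear $f$, each $u_q$ is linear, so rank one removes the whole martingale part of the variance.

## 5 Product targets

Let $W\sim\mathcal N(0,1)$ be independent of $T$, let $\Psi(y)=\mathsf P(W>y)$, and let $H_j$ be the normalized Hermite polynomials with positive leading coefficients. For $\sigma>0$ set
$$
a=2\Psi(\sigma/2),\qquad c_j(t)=\mathsf E\big[\mathbf 1\{\sigma W+\sigma^2/2\le t\}H_j(W)\big],\qquad w_j=\mathsf E[c_j(T)^2].
$$
Here $a$ is the limiting acceptance rate of Roberts et al. (1997). By Parseval's identity, $\sum_{j\ge0}w_j=\mathsf P(\sigma W+\sigma^2/2\le T)=a$. Define
$$
r_k=\frac1a\sum_{j>k}w_j .
$$

**Theorem 6.** *Let $U(x)=\sum_{i=1}^dU_0(x_i)$, where $U_0\in C^2(\mathbb R)$ and $0<m\le U_0''\le L$. Let $\nu\propto \mathrm e^{-U_0}$ and $J=\nu(U_0'^2)$. Consider RWM with $\gamma=\sigma^2/(Jd)$, and let $f(x)=f_0(x_1)$ for a non-constant $f_0\in\mathrm L^2(\nu)$. Then $\mathsf V_\infty(f,N)=\lim_n\mathsf V_n(f,N)$ exists. Fix an integer $k\ge0$ and suppose that $N=N_d$ satisfies*
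$$
N/d^k\to\infty,\qquad (k+1)!\,N/d^{k+1}\to\vartheta\in[0,1].
$$
*Then, as $d\to\infty$,*
$$
\frac{\mathsf V_\infty(f,N)}{\mathsf V_\infty(f,0)}\to r_k-\vartheta\,\frac{w_{k+1}}a,
\qquad
\gamma\,\mathsf V_\infty(f,0)\to\frac4a\,\|\bar f_0\|_{-1}^2,
$$
*where $\|\bar f_0\|_{-1}=\sup\{\nu(\bar f_0g):g\in C_c^2(\mathbb R),\ \nu(g'^2)\le1\}\in(0,\infty)$.*

*Proof.* See Section 6.6.

**Proposition 7.** *All $w_j$ are positive, $w_0=a^2/2+\Psi(\sigma/\sqrt2)$, and for $0\le y<1$,*
$$
\sum_{j\ge1}jw_jy^{j-1}=\frac{\sigma\,\mathrm e^{-\sigma^2(1-y)/4}}{2\sqrt{\pi(1-y)}}\ \Psi\Big(\frac{\sigma y}{\sqrt{2(1+y)}}\Big).\tag{5}
$$
*Moreover, $r_k\sim\sigma/(2\pi\sqrt k)$ as $k\to\infty$.*

*Proof.* See Section 6.7.

Since $\sigma=\tau\sqrt J$, the order $\tau/\sqrt k$ in (4) cannot be improved for RWM. For $\sigma=2.38$, that is $a\approx0.234$, the formulas give the following values.

| Rank | New weight | Limiting optimal reduction factor $1/r_k$ |
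|---|---|---|
| $1\ll N\ll d$ | $w_0\approx0.0736$ | $1.46$ |
| $d\ll N\ll d^2$ | $w_1\approx0.0815$ | $2.96$ |
| $d^2\ll N\ll d^3$ | $w_2\approx0.0234$ | $4.2$ |

**Remark (the system of BMS).** For $\vartheta=0$, the proof shows that the optimal limit is attained by the functions $z_1\prod_{i\in\alpha}z_i$, with $\alpha\subset\{2,\dots,d\}$ and $|\alpha|\le k$, multiplied by Legendre polynomials in $\mathrm e^{-t}$ of slowly growing degree. These belong to the Hermite–Legendre system of BMS. In this regime no other system does better.

**Remark (tuning).** For $\vartheta=0$, the limit of $\mathsf V_\infty(f,N)/d$ is equivalent to $2J\|\bar f_0\|_{-1}^2/(\pi\sigma a\sqrt k)$ as $k\to\infty$. This leading term is smallest when $\sigma a$ is largest, which happens at acceptance rate $a\approx0.452$.

**Remark (scope).** The results concern functions of the noise $(Z,T)$ alone, for the standard map $\Phi$. They do not restrict functions that also depend on the state. Indeed, in the notation of Section 6.6, the single conditionally centered variable $Z_1\mathbf 1\{\Delta'\le T\}$, with a suitable coefficient, removes all but a vanishing fraction of the variance in Theorem 6.

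## 6 Proofs

### 6.1 Notations

The letters $c,C$ denote positive constants depending only on $\ell,L,s,m$, or on $\sigma,U_0$ in Section 6.6. The standard normal density is $\varphi$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For unit vectors $\theta,\theta'$ we use the identity
$$
\mathsf E[H_i(\theta\cdot Z)H_j(\theta'\cdot Z)]=\mathbf 1\{i=j\}\,(\theta\cdot\theta')^j.\tag{6}
$$

### 6.2 Proof of Proposition 1

Since $u_q=\bar f+Pu_{q-1}$ and $u_0=0$,
$$
\sum_{l=1}^n\bar f(X_l)-M_n=Pu_n(X_0)+\sum_{l=1}^n\Big[u_{n-l+1}(X_l)-Pu_{n-l+1}(X_{l-1})-\sum_{j=1}^N\beta_{l,j}\phi_{l,j}(\xi_l)\Big].
$$
The brackets are martingale increments, so all terms on the right are centered and orthogonal.

Given $\mathcal G_{l-1}$, the second moment of the $l$-th bracket is minimized by projecting $u_{n-l+1}(\Phi(X_{l-1},\cdot))$ onto the span of the $\phi_{l,j}$. The resulting coefficients are square integrable functions of $X_{l-1}\sim\pi$. Taking the infimum over the $\phi_{l,j}$, separately for each $l$, gives $\mathsf R_N(u_{n-l+1})$. ∎

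### 6.3 Proof of Lemma 2

Let $(b_i)$ be an orthonormal basis of the subspace $\mathcal V$ onto which $\Pi$ projects. Set
$$
\mathcal K(x,x')=\sum_ib_i(x)b_i(x'),\qquad B=\delta^{-1/3},\qquad G'=\{x\in G:\mathcal K(x,x)\le B\}.
$$
By (a) and Markov's inequality, $\pi(\mathbb R^d\setminus G')\le\delta+(N+1)/B$.

Let $t_I$ be the midpoint of $I$, and put $y(x)=(t_I-\mu(x))/|v(x)|$. If $(x,z)\in\Omega$ and $\Delta(x,z)\in I$, then (b) gives
$$
|\theta(x)\cdot z-y(x)|\le\frac{3h}{2|v(x)|}\le\frac1{200\sqrt p}.
$$
Take $\psi$ from Lemma 8 and write $\psi_x(z)=\psi(y(x),\theta(x)\cdot z)$. For all $x\in G$ and all $z$,
$$
\mathbf 1\{\Delta(x,z)\in I\}\le\mathbf 1\{(x,z)\notin\Omega\}+\psi_x(z)+0.04.\tag{7}
$$

Define the matrix $\Gamma(z)$ by $\Gamma_{ij}(z)=\int_{G'}b_i(x)b_j(x)\psi_x(z)\,\pi(\mathrm dx)$. Lemma 8, (6) and the Cauchy–Schwarz inequality give
$$
|\mathsf E[\psi_x(Z)\psi_{x'}(Z)]|\le9\,(\theta(x)\cdot\theta(x'))^p.
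$$
Since $|\mathcal K|\le B$ on $G'\times G'$, condition (c) yields
$$
\mathsf E\|\Gamma(Z)\|_{\mathrm F}^2=\iint_{G'\times G'}\mathcal K(x,x')^2\,\mathsf E[\psi_x(Z)\psi_{x'}(Z)]\,\pi(\mathrm dx)\pi(\mathrm dx')\le9B^2\delta .
$$

Call $z$ *good* if $\|\Gamma(z)\|_{\mathrm F}\le0.01$ and $B\,\pi\{x:(x,z)\notin\Omega\}\le0.01$. By Markov's inequality,
$$
\mathsf P(X\notin G'\text{ or }Z\text{ is not good})\le\delta+\frac{N+1}B+9\cdot10^4B^2\delta+100B\delta\le\eta.\tag{8}
$$

Fix a good $z$ and let $E_z=\{x\in G':\Delta(x,z)\in I\}$. Every $b\in\mathcal V$ with $\|b\|_2=1$ satisfies $b^2\le B$ on $G'$. Multiplying (7) by $b^2$ and integrating over $G'$, we get
$$
\int_{E_z}b^2\,\mathrm d\pi\le0.01+0.01+0.04\le\frac1{16}.
$$
Hence, with norms in $\mathrm L^2(\pi)$ and $F_z=F(\cdot,z)$,
$$
\|\mathbf 1_{E_z}F_z\|_2\le\|\mathbf 1_{E_z}\Pi F_z\|_2+\|F_z-\Pi F_z\|_2\le\tfrac14\|F_z\|_2+\|F_z-\Pi F_z\|_2 .
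$$
Square this inequality and integrate over good $z$. By the Cauchy–Schwarz inequality, the event in (8) contributes at most $\sqrt\eta\,\|F\|_4^2$. ∎

### 6.4 Proof of Proposition 3

Fix $a_j,\phi_j$ in (2), and let $\Pi$ project onto the span of $Pg-g,a_1,\dots,a_N$. Set
$$
A=g(Y(X,Z))-g(X),\qquad D_t=A\,\mathbf 1\{\Delta\le t\},\qquad D=D_T=g(\Phi(X,\xi))-g(X).
$$
By stationarity, $\|D\|_4\le2\|g\|_4$. Since $|D_t|$ increases with $t$, each $D_t$ belongs to $\mathrm L^4$. Define
$$
\rho(t)=\mathsf E[(D_t-\Pi D_t)^2],\qquad \bar\rho=\int_0^\infty \mathrm e^{-t}\rho(t)\,\mathrm dt,\qquad Q=\mathsf E[D^2],\qquad\varepsilon=\sqrt\eta\,\|D\|_4^2 .
$$

For fixed $\xi$, the function $Pg-g+\sum_ja_j\phi_j(\xi)$ lies in the range of $\Pi$. The expectation in (2) is therefore at least $\bar\rho$. Also $Q\ge\mathsf R_0(g)$, because $\mathsf R_0(g)$ is the expected conditional variance of $D$ given $X$. Finally, Jensen's inequality gives $\int_0^\infty \mathrm e^{-t}\|D_t\|_4^2\,\mathrm dt\le\|D\|_4^2$.

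*Moves with $\Delta>h$.* Apply Lemma 2 to $I=(t,t+h]$ and $F=D_{t+h}-D_t=A\mathbf 1\{\Delta\in I\}$. Since $|F|\le|D_{t+h}|$,
$$
\tfrac78\,\mathsf E\big[A^2\mathbf 1\{t<\Delta\le t+h\}\big]\le4\rho(t)+4\rho(t+h)+\sqrt\eta\,\|D_{t+h}\|_4^2 .
$$
Integrate against $\mathrm e^{-t}\mathrm dt$ on $(0,\infty)$. As $\mathrm e^h\le2$, the right side integrates to at most $12\bar\rho+2\varepsilon$. For $\Delta>h$ we have $\int_{\Delta-h}^\Delta \mathrm e^{-t}\mathrm dt\ge h\mathrm e^{-\Delta}$, and $\mathrm e^{-\Delta}$ is the acceptance probability. Thus
$$
h\,\mathsf E\big[D^2\mathbf 1\{\Delta>h\}\big]\le14\bar\rho+3\varepsilon.\tag{9}
$$

*Moves with $0\le\Delta\le h$.* Apply Lemma 2 to $I=[0,h]$ and $F=D_t$, and integrate in the same way:
$$
\mathsf E\big[D^2\mathbf 1\{0\le\Delta\le h\}\big]\le Q/8+2\bar\rho+\varepsilon.\tag{10}
$$

*Reversibility.* Accepted moves $(x,y)$ have the symmetric density $\min\{\pi(x)q(x,y),\pi(y)q(y,x)\}$. Exchanging $x$ and $y$ preserves $A^2$ and changes the sign of $\Delta$. Hence $\mathsf E[D^2\mathbf 1\{\Delta\ge0\}]\ge Q/2$.

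Adding (9) and $h$ times (10), with $h\le1/2$, we obtain $3hQ/8\le15\bar\rho+3.5\,\varepsilon$. Therefore
$$
\bar\rho\ge \frac{hQ}{40}-\frac\varepsilon4\ge\frac h{40}\mathsf R_0(g)-\sqrt\eta\,\|g\|_4^2 .\qquad∎
$$

### 6.5 Proofs of Theorem 4 and Corollary 5

Throughout, $d$ is large. By Lemma 9, **H1** and **H2** hold in all three cases. Write
$$
\Delta(x,z)=v(x)\cdot z+\zeta(x,z),\qquad v(x)=\frac\tau{\sqrt d}\,S\,\nabla U(x),
$$
with the following symmetric matrix $S$.

* For RWM take $S=\mathrm I$. Then $|\nabla_z\zeta|=\sqrt\gamma\,|\nabla U(x+\sqrt\gamma z)-\nabla U(x)|\le L\gamma|z|$.
* For MALA take $S=\Lambda(\mathrm I-\gamma\Lambda/2)/4$. By (1), $\zeta$ is the sum of $\gamma^2|\Lambda z|^2/8$ and a function of $x$. Hence $|\nabla_z\zeta|\le L^2\gamma^2|z|/4$. For large $d$ we have $\gamma L\le1$, so the eigenvalues of $S$ lie in $[m/8,L/4]$.

In both cases the eigenvalues of $S$ lie in a fixed interval $[\kappa_0,\kappa_1]\subset(0,\infty)$. Moreover, $\zeta(x,\cdot)$ is $C\tau\sqrt\gamma$-Lipschitz on the ball $\{|z|\le2\sqrt d\}$.

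We verify **A**$(h,p,\delta)$ with
$$
G=\{|\nabla U|\ge s\sqrt d\},\qquad p=200k,\qquad\delta=d^{-42k},\qquad h=\frac{c_1\tau}{\sqrt k},\qquad c_1=\min\Big\{\frac{\kappa_0s}{5000},\frac1{2\ell}\Big\}.
$$

*Condition (a).* Let $\tilde\zeta(x,\cdot)$ be the composition of $\zeta(x,\cdot)$ with the projection onto the ball, and set $\mu(x)=\mathsf E\tilde\zeta(x,Z)$. A $\kappa$-Lipschitz function of $Z$ deviates from its mean by more than $h$ with probability at most $2\mathrm e^{-h^2/(2\kappa^2)}$ (Boucheron et al., 2013, Theorem 5.6). Together with **H2** and $\mathsf P(|Z|>2\sqrt d)\le \mathrm e^{-d/2}$, this gives
$$
\mathsf P((X,Z)\notin\Omega)\le \mathrm e^{-\sqrt d}+\mathrm e^{-d/2}+2\mathrm e^{-c/(k\gamma)} .
$$
For RWM, $1/(k\gamma)\ge cd^{2/3}$ and $\log(1/\delta)\le42d^{1/3}\log d$. For MALA, $1/(k\gamma)\ge cd^{4/21}$ and $\log(1/\delta)\le42d^{3/21}\log d$. So the right side is at most $\delta$.

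*Condition (b).* On $G$ we have $|v|\ge\kappa_0s\tau\ge5000c_1\tau\ge300h\sqrt p$.

*Condition (c).* For $x\in G$ and a unit vector $e$, we have $|\theta(x)\cdot e|\le|\nabla U(x)\cdot Se|/(\kappa_0s\sqrt d)$. By Lemma 9 and $p\le200d^{1/3}$, the double integral is at most
$$
2(Cp/d)^{p/2}\le2d^{-p/4}=2d^{-50k}\le\delta.
$$

For $N\le d^k$, Proposition 3 now yields
$$
\mathsf R_N(g)\ge\frac h{40}\mathsf R_0(g)-d^{-6k}\|g\|_4^2.\tag{11}
$$
In cases 1 and 3, $\|u_q\|_4\le n\|\bar f\|_4\le d^k\|\bar f\|_4$ for $q\le n$. In case 2, Lemma 10 gives $\|u_q\|_4\le Cd^{2k}\|\bar f\|_4$ for all $q$. In every case $\|u_q\|_4^2\le d^{5k}\|\bar f\|_4^2$. Substituting (11) into Proposition 1, and using $h/40\le1$ for the initial term, proves (4) with $c=c_1/40$.

For Corollary 5 we use the known positivity of the RWM kernel (Baxendale, 2005). Indeed, $\min\{\pi(x),\pi(y)\}q(x,y)$ is a product of two positive definite kernels, and rejection contributes a nonnegative multiplication operator. All autocovariances are therefore nonnegative, and $\mathsf V_n(f,0)\ge\|\bar f\|_2^2$.

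The last term of (4) is then at most $d^{-k/2}\mathsf V_n(f,0)$. For large $d$ this is at most half of the first term, which proves the first claim. The second follows by taking $k=\lfloor R^2/(4C^2)\rfloor$. ∎

### 6.6 Proof of Theorem 6

By Lemma 10, $u_q\to(\mathrm I-P)^{-1}\bar f$ in $\mathrm L^2(\pi)$. Proposition 1 and (3) give
$$
\mathsf V_\infty(f,N)=\mathsf R_N\big((\mathrm I-P)^{-1}\bar f\big).
$$
By (3) and Lemma 10 again, any centered $f_1,f_2\in\mathrm L^2(\pi)$ satisfy
$$
\Big|\sqrt{\gamma\mathsf V_\infty(f_1,N)}-\sqrt{\gamma\mathsf V_\infty(f_2,N)}\Big|\le C\|f_1-f_2\|_2,\tag{12}
$$
uniformly in $d$ and $N$. In the rest of this proof, $X_i$ and $Z_i$ denote the coordinates of $X$ and $Z$. Steps 1 and 2 are an $\mathrm L^2$ form of the computation of Roberts et al. (1997).

**Step 1: the acceptance ratio.** Write $\Delta=\Delta_1+\Delta'$, where $\Delta_1$ is the contribution of the first coordinate. The variables $s_i=U_0'(X_i)/\sqrt J$ are i.i.d. with mean zero and variance one. Set
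$$
W_d=(d-1)^{-1/2}\sum_{i\ge2}s_iZ_i,\qquad W=\Big(\sum_{i\ge2}s_i^2\Big)^{-1/2}\sum_{i\ge2}s_iZ_i .
$$
Then $W$ is standard normal and independent of $(X,Z_1,T)$. By the law of large numbers, $W_d-W\to0$ in probability.

The remainders $U_0(X_i+\sqrt\gamma Z_i)-U_0(X_i)-\sqrt\gamma\,U_0'(X_i)Z_i$ are independent and lie in $[0,L\gamma Z_i^2/2]$. By dominated convergence and $\nu(U_0'')=J$, their mean is $\gamma(J/2+o(1))$. Their sum therefore tends to $\sigma^2/2$ in $\mathrm L^2$. With $\Delta_\infty=\sigma W+\sigma^2/2$, both $\Delta'-\Delta_\infty$ and $\Delta-\Delta_\infty$ tend to zero in probability.

**Step 2: the generator.** Let $g\in C_c^2(\mathbb R)$, regarded as a function of $x_1$. Set
$$
\mathcal Lg=g''-U_0'g',\qquad \chi(y)=\min(1,\mathrm e^{-y}),\qquad A=g(X_1+\sqrt\gamma Z_1)-g(X_1).
$$
Since $Z_1$ is centered and independent of $(X,\Delta')$,
$$
\frac{Pg-g}\gamma(X)=\mathsf E\Big[\frac{A-\sqrt\gamma\,g'(X_1)Z_1}\gamma\,\chi(\Delta')+\frac{A\Delta_1}\gamma\int_0^1\chi'(\Delta'+y\Delta_1)\,\mathrm dy\ \Big|\ X\Big].
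$$
The function $\chi'$ is bounded and continuous away from $0$, and $\Delta_\infty$ has a fixed law without atoms. So the difference between the integrand and
$$
\tfrac12g''(X_1)Z_1^2\chi(\Delta_\infty)+g'(X_1)U_0'(X_1)Z_1^2\chi'(\Delta_\infty)
$$
tends to zero in probability. It is dominated by a multiple of $(1+|U_0'(X_1)|)(1+|Z_1|^3)$, so it also tends to zero in $\mathrm L^2$. As $\mathsf E\chi(\Delta_\infty)=a$ and $\mathsf E\chi'(\Delta_\infty)=-a/2$,
$$
\big\|\gamma^{-1}(Pg-g)-\tfrac a2\mathcal Lg\big\|_2\to0.\tag{13}
$$
In particular $\|Pg-g\|_2=O(\gamma)$. Another application of dominated convergence gives
$$
\big\|\gamma^{-1/2}\{g(\Phi(X,\xi))-Pg(X)\}-g'(X_1)Z_1\mathbf 1\{\Delta_\infty\le T\}\big\|_2\to0.\tag{14}
$$

**Step 3: a singular value decomposition.** For $\alpha\subset\{2,\dots,d\}$ write $s_\alpha=\prod_{i\in\alpha}s_i$ and $Z_\alpha=\prod_{i\in\alpha}Z_i$. Define
$$
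n_j=\binom{d-1}j,\qquad \mathsf e_j=n_j^{-1/2}\sum_{|\alpha|=j}s_\alpha Z_\alpha .
$$
We need the classical Hermite limit of symmetric statistics (Rubin and Vitale, 1980) in the form
$$
\|\mathsf e_j-H_j(W)\|_2\to0.\tag{15}
$$
To prove it, let $p_r=(d-1)^{-r/2}\sum_{i\ge2}(s_iZ_i)^r$. Then $p_1=W_d$, while $p_2\to1$ and $p_r\to0$ for $r\ge3$, in probability. Comparing coefficients in the formal identity
$$
\prod_{i\ge2}\Big(1+\frac{y\,s_iZ_i}{\sqrt{d-1}}\Big)=\exp\Big(\sum_{r\ge1}\frac{(-1)^{r-1}p_ry^r}r\Big)
$$
shows that $\mathsf e_j-H_j(W)\to0$ in probability. Both variables have norm one, and $H_j(W)$ has a fixed law, so $(\mathsf e_j-H_j(W))H_j(W)$ is uniformly integrable. Hence $\mathsf E[\mathsf e_jH_j(W)]\to1$, which gives (15).

We have $\mathbf 1\{\Delta_\infty\le T\}=\sum_jc_j(T)H_j(W)$ in $\mathrm L^2$. Fix $j_0\ge k+2$. By (14) and (15), the variable $\gamma^{-1/2}\{g(\Phi(X,\xi))-Pg(X)\}$ is within $\mathrm L^2$ distance $(\nu(g'^2)\,a\,r_{j_0})^{1/2}+o(1)$ of
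$$
\sum_{j=0}^{j_0}n_j^{-1/2}\sum_{|\alpha|=j}\big[g'(X_1)s_\alpha\big]\big[Z_1Z_\alpha c_j(T)\big].\tag{16}
$$
The first brackets are orthogonal functions of $X$, and the second brackets are orthogonal functions of $\xi$. So (16) is a singular value decomposition. Its squared singular values are $\nu(g'^2)w_j/n_j$, with multiplicity $n_j$.

Since $w_j>0$ by Proposition 7 and $n_j\sim d^j/j!$, these values decrease with $j$ for large $d$. The sum of the $N$ largest therefore tends to $\nu(g'^2)(\sum_{j\le k}w_j+\vartheta w_{k+1})$. By the Schmidt–Eckart–Young theorem, the squared distance from (16) to the kernels of rank at most $N$ is the sum of the remaining ones. Distance to a set is 1-Lipschitz, so letting $d\to\infty$ and then $j_0\to\infty$ gives
$$
\gamma^{-1}\mathsf R_N(g)\to\nu(g'^2)\,(ar_k-\vartheta w_{k+1}),\qquad\gamma^{-1}\mathsf R_0(g)\to\nu(g'^2)\,a.\tag{17}
$$

**Step 4: conclusion.** Suppose first that $\bar f_0=-\mathcal Lg$ with $g\in C_c^2(\mathbb R)$. Integration by parts gives $\|\bar f_0\|_{-1}^2=\nu(g'^2)$. By (12) and (13), we may replace $\bar f$ by $\frac2{a\gamma}(\mathrm I-P)g$, whose Poisson solution is $\frac 2{a\gamma}g$ up to a constant. Then (17) yields
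$$
\gamma\mathsf V_\infty(f,N)\to\frac4{a^2}\|\bar f_0\|_{-1}^2(ar_k-\vartheta w_{k+1}),\qquad\gamma\mathsf V_\infty(f,0)\to\frac4a\|\bar f_0\|_{-1}^2.\tag{18}
$$

By the Poincaré inequality for $\nu$, $\|\cdot\|_{-1}$ is a continuous norm on the centered functions of $\mathrm L^2(\nu)$. In view of (12), it remains to show that $\mathcal L(C_c^2)$ is dense among these functions.

Let $b\in\mathrm L^2(\nu)$ be orthogonal to $\mathcal L(C_c^2)$, so that $\int b\,(\mathrm e^{-U_0}g')'\,\mathrm dx=0$ for all $g\in C_c^2$. The functions $\mathrm e^{-U_0}g'$ are exactly the elements of $C_c^1$ whose integral against $\mathrm e^{U_0}$ vanishes. Hence $b$ is a constant plus a multiple of $F(x)=\int_0^x\mathrm e^{U_0}$. By the Cauchy–Schwarz inequality, for $x>1$,
$$
(x-1)^2\le\int_1^x\frac{F'}{F^2}\int_1^x\frac{F^2}{F'}\le\frac1{F(1)}\int_1^xF^2\mathrm e^{-U_0}.
$$
Thus $F\notin\mathrm L^2(\nu)$, and $b$ is constant. So (18) holds for every $f_0\in\mathrm L^2(\nu)$. ∎

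### 6.7 Proof of Proposition 7

Put $x=t/\sigma-\sigma/2$. Then $c_0(t)=1-\Psi(x)$ and $c_j(t)=-j^{-1/2}\varphi(x)H_{j-1}(x)$ for $j\ge1$. In particular, $w_j>0$. By Mehler's formula,
$$
\sum_{j\ge1}jw_jy^{j-1}=\frac\sigma{2\pi\sqrt{1-y^2}}\int_{-\sigma/2}^\infty\exp\Big(-\sigma x-\frac{\sigma^2}2-\frac{x^2}{1+y}\Big)\mathrm dx .
$$
Completing the square gives (5).

Next, $w_0=\mathsf E\min(1,\mathrm e^{-\Delta_\infty},\mathrm e^{-\tilde\Delta_\infty})$, where $\Delta_\infty$ and $\tilde\Delta_\infty$ are independent $\mathcal N(\sigma^2/2,\sigma^2)$ variables. Exponential tilting gives, for independent standard normal $W$ and $W'$,
$$
w_0=a^2/4+2\,\mathsf P(W>\sigma/2,\ W+W'>\sigma).
$$
The event $\{W+W'>\sigma\}$ contains the intersection of $\{W>\sigma/2\}$ and $\{W'>\sigma/2\}$ and is contained in their union. By inclusion–exclusion, the last term equals $\Psi(\sigma/\sqrt2)+a^2/4$.

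Finally, integrating (5) from $y$ to $1$ shows that, as $y\uparrow1$,
$$
\sum_{k\ge0}r_ky^k=\frac{\sum_jw_j(1-y^j)}{a(1-y)}\sim\frac\sigma{2\sqrt\pi}(1-y)^{-1/2}.
$$
The sequence $(r_k)$ is monotone, so Karamata's Tauberian theorem (Feller, 1971, Section XIII.5) gives $r_k\sim\sigma/(2\pi\sqrt k)$. ∎

### 6.8 Auxiliary lemmas

**Lemma 8.** *For each integer $p\ge2$ there is a Borel function $\psi:\mathbb R^2\to[-3,3]$ such that, for all $y,x\in\mathbb R$,*
$$
\mathbf 1\Big\{|x-y|\le\frac1{200\sqrt p}\Big\}\le\psi(y,x)+0.04,\qquad\mathsf E[\psi(y,W)H_j(W)]=0\quad(0\le j\le p).
$$

*Proof.* Let $\mathcal O_\rho F(x)=\mathsf E F(\rho x+\sqrt{1-\rho^2}\,W)$. This operator multiplies the $j$-th Hermite coefficient of $F$ by $\rho^j$.

Take the nodes $\rho_i=i/(2p)$, $0\le i\le p$, and the Lagrange weights $\lambda_i=\prod_{i'\ne i}(1-\rho_{i'})/(\rho_i-\rho_{i'})$. They satisfy
$$
\sum_i\lambda_i\rho_i^j=1\quad(0\le j\le p),\qquad\sum_i|\lambda_i|\le\sum_i\frac{(2p)^p}{i!\,(p-i)!}=\frac{(4p)^p}{p!}\le(4\mathrm e)^p .
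$$
For $F_\omega(x)=\mathrm e^{\mathrm i\omega x}$, set $\tilde F_\omega=F_\omega-\sum_i\lambda_i\mathcal O_{\rho_i}F_\omega$. This function is orthogonal to $H_0,\dots,H_p$. Since $|\mathcal O_{\rho_i}F_\omega|=\mathrm e^{-\omega^2(1-\rho_i^2)/2}\le \mathrm e^{-3\omega^2/8}$,
$$
\sup_x|\tilde F_\omega(x)-F_\omega(x)|\le(4\mathrm e^{-5})^p\le0.001\qquad\text{whenever }|\omega|\ge4\sqrt p .
$$

Now let $\omega$ be a centered normal variable with standard deviation $200\sqrt p$, and define
$$
\psi(y,x)=2\,\mathsf E\Big[\mathbf 1\{|\omega|\ge4\sqrt p\}\ \mathrm{Re}\big(\mathrm e^{-\mathrm i\omega y}\tilde F_\omega(x)\big)\Big].
$$
Then $|\psi|\le3$, and the orthogonality follows from Fubini's theorem. Since $\mathsf P(|\omega|<4\sqrt p)\le0.016$, the function $\psi(y,x)$ differs by at most $0.034$ from
$$
2\,\mathsf E\cos(\omega(x-y))=2\exp\big(-200^2p\,(x-y)^2/2\big).
$$
The latter dominates the indicator, because $2\mathrm e^{-1/2}>1$. ∎

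**Lemma 9.** *Under **H1**, $\mathsf E[(e\cdot\nabla U(X))^p]\le2(pL|e|^2)^{p/2}$ for every $e\in\mathbb R^d$ and every even $p\ge2$. Under **H1** and **H3**, $\pi(|\nabla U|<s\sqrt d)\le \mathrm e^{-d/2}$ for $s=m/(\mathrm e\sqrt L)$.*

*Proof.* The sub-Gaussianity of the score is known (Negrea, 2022). It follows from
$$
1=\mathsf E\,\mathrm e^{U(X)-U(X-e)}\ge\mathsf E\,\mathrm e^{e\cdot\nabla U(X)-L|e|^2/2}.
$$
Integrating the resulting tail bound shows that the $p$-th moment is at most $2\,(p/2)!\,(2L|e|^2)^{p/2}$. This gives the first claim.

For the second, let $x^*$ minimize $U$. By **H1**, the density $\pi$ is bounded by $(L/(2\pi))^{d/2}$. By **H3**, the event lies in the ball of radius $s\sqrt d/m$ around $x^*$, whose volume is at most $(2\pi\mathrm e s^2/m^2)^{d/2}$. The product of these two bounds is $\mathrm e^{-d/2}$. ∎

**Lemma 10.** *Consider RWM under **H1** and **H3** with $\gamma d\le\ell^2$. For $f\in\mathrm L^2(\pi)$, the sequence $u_q$ converges in $\mathrm L^2(\pi)$ to $(\mathrm I-P)^{-1}\bar f$, and*
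$$
\mathsf R_0\big((\mathrm I-P)^{-1}\bar f\big)\le C\gamma^{-1}\|\bar f\|_2^2,\qquad\sup_q\|u_q\|_4\le C\gamma^{-1}\|\bar f\|_4 .
$$

*Proof.* Andrieu et al. (2024, Theorem 1) prove that, under **H1** and **H3**, $\|P^r\bar f\|_2\le(1-\lambda)^r\|\bar f\|_2$ with
$$
\lambda\ge1.972\cdot10^{-4}\,m\gamma\,\mathrm e^{-2L\gamma d}.
$$
Here this means $\lambda\ge c\gamma$. The convergence follows, and so does
$$
\mathsf R_0\big((\mathrm I-P)^{-1}\bar f\big)=\langle\bar f,(\mathrm I+P)(\mathrm I-P)^{-1}\bar f\rangle\le2\|\bar f\|_2^2/\lambda.
$$
The operator $g\mapsto P^rg-\pi(g)$ has norm at most $2$ on $\mathrm L^\infty$. By the Riesz–Thorin theorem, its norm on $\mathrm L^4$ is at most $\sqrt2\,(1-\lambda)^{r/2}$. Summing over $r$ gives the last bound. ∎
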